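# The Limits of Additive Design: Interaction Order and Fair Credit Scoring with Many Weak Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Additive credit scores are easy to explain and can be trained toward equalized odds. We ask what they can achieve under the best possible training. Suppose that, within each group–label cell, an arbitrary block of features is accompanied by many independent, individually weak ones. We prove that any score with interactions of order $k$ then has, asymptotically and in all cells at once, the distribution of a degree-$k$ polynomial in a few indices, with fixed leading terms and random lower-order terms. The converse also holds. In an explicit Gaussian market with $N\to\infty$ features, scores with $o(N)$ pairwise interactions therefore reduce disparity no more efficiently than a coin toss, while a nonadditive score removes it at every cutoff and at most doubles the error rate. When only weak features are informative, matching the best fair rule takes order exactly $2G-1$ for $G$ groups on one index with separated labels. In an explicit family of two-index markets, no finite order suffices.

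JEL Classification: C14, C45, G21, G28

Keywords: Credit scoring, Additive models, Equalized odds, Limit experiments, Polynomial threshold functions.

## 1 Introduction

A mortgage lender must give reasons for its denials, and it may have to show that no less discriminatory alternative (LDA) was available. Bell, Kakhbod, Nazemi, Stanton and Wallace (2026) address both duties with the Fairness-aware Additive Network (FAN). Its score is a sum of one-feature shape functions and a sparse set of pairwise interactions, trained with an equalized-odds (EO) penalty. On public mortgage data it narrows error-rate gaps at almost no cost in fit.

How much further could such a model go with larger subnetworks, more data or a better penalty? The answer matters because an unsuccessful search within an interpretable class may be offered as evidence that no LDA exists. The difficulty is that shape functions can be arbitrarily irregular, and a lower bound must cover all of them.

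We answer the question for markets in which many features are individually weak and independent within each group–label cell. All our lower bounds are asymptotic in this weakness. There are three contributions.

First, we characterize the score distributions that additive models of any fixed order can produce (Proposition 1). The weak features act through a low-dimensional index, and interaction order becomes polynomial degree in that index. Beyond this, nonlinear shape functions supply only randomization, which cannot affect the leading terms. No smoothness, moment or influence condition is placed on the shape functions, and an arbitrary block of strong features is allowed.

Second, we derive exact limits when only the weak features are informative. Under EO, the accuracy of main-effect models is determined by the distance between two affine subspaces, which is generically zero when there are few indices (Proposition 2). In a one-index Gaussian market we find the whole fairness–accuracy frontier of sparse FAN (Proposition 3). In one instance, a linear scorecard is 96.3% accurate with gaps of 6.1 percentage points. Halving these gaps with any sparse FAN lowers limiting accuracy to at most 73.2%. A nonadditive score closes them at every cutoff and is more than 92.6% accurate.

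Third, in the same setting we determine when more interactions remove the loss (Propositions 4 and 5). With $G$ groups on one index and separated labels, the required order is $2G-1$. Pairwise models thus fall one order short even for two groups. With two indices, the optimal rule can compare two logit scorecards and still lie beyond every finite order.

### Relation to the literature

**Simplicity and fairness.** Kleinberg and Mullainathan (2019) show that coarse rules can be improved in both equity and efficiency. Dwork et al. (2018) bound the cost of sharing a linear classifier or decision tree across groups. Than (2026) derives trade-offs from the assumption that a model class has an error floor on a subgroup. Our limits hold against arbitrary shape functions, including in markets where the most accurate classifier is linear.

**Limits of equalized odds and LDA search.** EO is due to Hardt et al. (2016). Pinzón et al. (2022) construct distributions on which every fair classifier is trivial. Pleiss et al. (2017) find that, under calibration, parity can be no cheaper than withholding predictions at random. In our example a good fair rule exists and no calibration is imposed, so the obstacle is the architecture. Woodworth et al. (2017) and Laufer et al. (2024) establish computational barriers. Ours persist with unlimited computation. The Lagrangian form of optimal fair rules that we use is standard (Menon and Williamson, 2018).

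**Limit experiments and low-degree functions.** Le Cam's theory matches unrestricted tests with randomized tests in a Gaussian experiment (van der Vaart, 1998). Proposition 1 is a version that keeps track of interaction order. The closest result we know is Kunisky (2024), who shows that the best mean-to-root-mean-square ratio of a low-order function depends, for dilute signals, essentially only on Fisher information. That ratio does not determine error rates at a cutoff. The invariance principle of Mossel et al. (2010) describes distributions but requires small influences, and Diakonikolas, Servedio, Tan and Wan (2014) reduce Boolean polynomial thresholds to that case. We use a different route, based on a coupling of all cells. It borrows symmetrization from Minsky and Papert (1969), random binning from Peres (2004), and tensorization of maximal correlation from Witsenhausen (1975).

Section 2 presents the model and the representation. Section 3 derives the limits, and Section 4 concludes. Proofs are in Appendix A.

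## 2 Model and representation

### 2.1 Markets

There are $G\ge2$ groups $g$ and two labels $y$, where $y=1$ denotes denial. A *cell* is a pair $c=(g,y)$. An application consists of a vector $V$ and real features $X_1,\dots,X_N$, all independent within each cell.

The block $V$ has any dimension and an arbitrary law $\nu_c$. Feature $X_i$ has density $1+\theta_c\cdot t_i$ with respect to a reference law $\mu_i$. Here $\theta_c\in\mathbb R^r$, $|\theta_c|\le T$, and the functions $t_i:\mathbb R\to\mathbb R^r$ satisfy

$$
\int t_i\,d\mu_i=0,\qquad \sum_i\int t_it_i^{\top}d\mu_i=I_r,\qquad \sup_{i,x}|t_i(x)|\le\omega. \tag{1}
$$

The *index* $Z=\sum_i t_i(X_i)$ has mean $\theta_c$ in cell $c$.

Any features that are independent within cells can be written in this form. Take $\mu_i$ to be the average of the cell laws and whiten the centered density ratios. The substantive assumption is that $\omega$ is small while $T$ stays bounded.

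In a *Gaussian market*, $X_i\sim N(w_i\cdot\theta_c,1)$ with $\sum_iw_iw_i^\top=I_r$, and we put $Z=\sum_iw_iX_i$. Appendix A.2 shows that such a market is within total variation $O(\omega)$ of one satisfying (1), with $\omega=2\max_i|w_i|^{1/2}$. Our results therefore apply to it.

### 2.2 Additive scores

A score $s$ has *order $k$* if it is a sum of measurable functions, each depending on at most $k$ of the $N+1$ arguments $V,X_1,\dots,X_N$. Scores observe neither the group nor the label. They may use an independent random number, which we count as part of $V$.

Every FAN has order two. It has order one if all features that enter its interactions are placed in $V$.

### 2.3 The representation

Let $\zeta_c\sim N(\theta_c,I_r)$, $V_c\sim\nu_c$ and $U\sim\mathrm{Unif}[0,1]$ be independent.

**Proposition 1.** *Fix $k\ge1$ and let $a=2^{-k-1}/(r+2k+3)$. In a market satisfying (1), for every score $s$ of order $k$ there is a function $Q(z;v,u)$ such that:*

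1. *$Q$ is a polynomial of degree at most $k$ in $z\in\mathbb R^r$, and its terms of degree $k$ do not depend on $(v,u)$;*
2. *for a constant $C$ depending only on $k,r,G,T$,*

$$
\max_c\ \sup_\tau\ \big|\Pr\nolimits_c(s>\tau)-\Pr\big(Q(\zeta_c;V_c,U)>\tau\big)\big|\le C\omega^{a}.
$$

*Conversely, for any measurable $Q$ as in part 1, the score $Q(Z;V,U)$ has order $k$. As $\omega\to0$ with $\theta_c$ and $\nu_c$ fixed, its denial rates at each cutoff converge to those of $Q(\zeta_c;V_c,U)$.*

One polynomial serves every cell and every cutoff. It therefore reproduces error rates, group gaps and the soft rates used in FAN's penalty.

For $k=1$, the score behaves like $w\cdot Z+\xi(V,U)$ with a single fixed vector $w$. Whatever its shape functions, a FAN uses the weak features outside its interactions as a scorecard with $r$ free coefficients, plus noise.

## 3 Results

From now on, $V$ has the same law in every cell and the means $\theta_c$ are distinct. Write $H_{g,y}$ for a rule's denial rate in cell $(g,y)$. EO requires that $H_{g,y}$ not depend on $g$. We measure performance by

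$$
J=\frac1G\sum_g(H_{g,1}-H_{g,0}).
$$

With equal cell masses, accuracy is $(1+J)/2$.

Let $\mathcal R_k$ be the closure of the set of vectors $(\Pr(Q(\zeta_c)>0))_c$, where $Q$ is an independent random polynomial of degree at most $k$ with nonrandom degree-$k$ part. By Proposition 1, $\mathcal R_k$ is exactly the set of limiting rate vectors of order-$k$ scores as $\omega\to0$.

Let $\mathcal R_\infty$ be the set of vectors $(\mathbb E\,h(\zeta_c))_c$ for measurable $h:\mathbb R^r\to[0,1]$. In a Gaussian market these are the rates of all rules, because $Z$ is sufficient. Let $J_k$ and $J_\infty$ be the largest values of $J$ under EO on these compact sets. In particular, order-$k$ scores with vanishing gaps have $\limsup J\le J_k$.

### 3.1 Exact parity

**Proposition 2.** *Let $d$ be the distance between the affine hull of $\{\theta_{g,0}\}_g$ and the affine hull of $\{\theta_{g,1}\}_g$. Then*

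$$
J_1=2\Phi(d/2)-1,\qquad\text{whereas}\qquad J_\infty>0.
$$

*In particular, $J_1=0$ for almost every choice of means when $r\le2G-2$.*

With two groups and two indices, the hulls are lines in the plane. Unless they are parallel, a fair main-effect model is asymptotically uninformative, however far apart the cell means are.

### 3.2 The frontier of sparse FAN

Consider two groups, equal cell masses, and means

$$
\theta_{g,y}=(y-\tfrac12)\beta+(g-\tfrac12)\delta. \tag{2}
$$

Take $r=1$, $0<\delta<\beta$, and independent features $X_i\sim N(\theta_{g,y}/\sqrt N,1)$. Put

$$
a_\pm=\frac{\beta\pm\delta}2,\qquad \Delta_y=H_{1,y}-H_{0,y},\qquad \Delta=\frac{|\Delta_0|+|\Delta_1|}2.
$$

The most accurate classifier is the linear scorecard $\mathbf 1\{Z>0\}$, which has

$$
J^*=\Phi(a_+)+\Phi(a_-)-1,\qquad \Delta^*=\Phi(a_+)-\Phi(a_-).
$$

FAN's objective is $\mathrm{BCE}+\lambda\mathcal P$. Here BCE is the cross-entropy of $\sigma(s)=1/(1+e^{-s})$, and $\mathcal P=(\Delta_0^2+\Delta_1^2)/4$ is evaluated at the soft rates $\mathbb E_c\,\sigma(s)$.

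**Proposition 3.** *In this market, let $s$ consist of arbitrary main effects and at most $M$ arbitrary pairwise interactions. Put $\varepsilon=C(N^{-1/96}+\sqrt{M/N})$, where $C$ depends only on $\beta,\delta$.*

1. *At every cutoff, $J\le (J^*/\Delta^*)\,\Delta+\varepsilon$.*
2. *For every $\lambda>0$, $\ \mathrm{BCE}+\lambda\mathcal P\ge\log2-(J^*/\Delta^*)^2/(2\lambda)-\varepsilon$.*
3. *The nonadditive score $\sin(\pi Z/\beta)$ satisfies EO at every cutoff, for every $N$. At cutoff zero its error rate is at most $1-J^*$, twice that of the scorecard.*

A lender attains the line in part 1 by replacing the scorecard with a coin toss for a random share of applicants. When $M=o(N)$, no training method improves on this asymptotically. Part 2 says that, for large $N$ and $\lambda$, the best FAN barely beats a constant score on its own objective. The figures in the introduction take $\beta=4$ and $\delta=1$.

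The score in part 3 is not monotone in $Z$. This is unavoidable here, since every nonconstant monotone rule has nonzero gaps. A regulator may reasonably reject such a rule. The example shows that additivity makes that choice implicitly, even when no monotonicity constraint is imposed.

### 3.3 Interactions

**Proposition 4.** *The rule attaining $J_\infty$ is unique up to null sets. We have $J_k=J_\infty$ if and only if this rule equals $\mathbf 1\{Q>0\}$ almost everywhere for a polynomial $Q$ of degree at most $k$. In particular:*

1. *Suppose $r=1$ and every $\theta_{g,0}$ lies below every $\theta_{g',1}$. Then $J_k=J_\infty$ if and only if $k\ge2G-1$.*
2. *Suppose $G=r=2$ and (2) holds with linearly independent $\beta,\delta\in\mathbb R^2$ such that $\beta\cdot\delta\notin\{0,\pm|\delta|^2\}$. Then the optimal rule thresholds a linear combination of $\sigma(\beta\cdot z)$ and $\sigma(\delta\cdot z)$, and $J_k<J_\infty$ for every finite $k$.*

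Part 2 suggests a different way to extend the architecture. Two scorecards combined on the probability scale attain what no fixed order of interactions can.

The loss from stopping at pairs can be substantial even when all pairs are allowed.

**Proposition 5.** *In the market of Section 3.2, for each fixed ratio $\delta/\beta\in(0,1)$ there is a $\beta$ at which*

$$
J_1=0,\qquad J_2\le\tfrac12J_\infty,\qquad J_3=J_\infty>0.
$$

## 4 Conclusions

With many weak, conditionally independent features, interaction order acts as polynomial degree. This turns a search over arbitrary shape functions into a problem about polynomials in a few variables. In the markets of Section 3, it gives limits on FAN that no additional data or training can overcome.

These results do not contradict the findings of Bell et al. (2026). Mortgage data contain strong and dependent features. Proposition 1 accommodates these through $V$, but the bounds of Section 3 assume that $V$ is uninformative. Our convergence rate is also too slow to give numerical bounds at realistic feature counts. The implication for LDA searches is that failure within the sparse additive class does not establish that disparity is necessary.

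## Appendix A: Omitted proofs

We use the following published bound.

**Theorem A** (Diakonikolas, Raghavendra, Servedio and Tan, 2014; Theorem 1.2 of the arXiv version). *Let $f$ be the sign of a polynomial of degree at most $k$ on $\{-1,1\}^m$. For uniform $\xi$, the probability that flipping a uniformly chosen coordinate changes $f(\xi)$ is at most $2m^{-2^{-k}}$.*

The bound $8k/\sqrt m$ in a recent preprint (OpenAI, 2026) would improve the exponent in Proposition 1. We do not rely on it.

### A.1 Proof of Proposition 1

Constants $C$ depend only on $k,r,G,T$, and we may assume $\omega$ is small. Let $\varphi$ be the standard normal density on $\mathbb R^r$, and write $P_\theta=\bigotimes_i(1+\theta\cdot t_i)\mu_i$. Set

$$
R=\lceil\omega^{-4a}\rceil,\qquad \eta=R^{-1/2},\qquad \kappa=rR\omega\le\tfrac12 .
$$

**The coupling.** Create $rR$ blocks $(\ell,j)$, with $\ell\le r$ and $j\le R$. Each weak feature independently joins each block with probability $\omega$, and is unassigned with the remaining probability $1-\kappa$.

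- An unassigned feature receives one value $X_i^\circ\sim\mu_i$.
- A feature in block $(\ell,j)$ receives two independent values $X_i^\pm$, with densities $1\pm(\eta/\omega)t_{i\ell}$ relative to $\mu_i$.

Let $\mathcal B$ record the assignments and the values $X_i^\pm$. Independently, draw $V$ from the average $\bar\nu$ of the laws $\nu_c$. Put $\rho_c=d\nu_c/d\bar\nu\le2G$.

For $b\in\{-1,1\}^{r\times R}$, let $X(b)$ use $X_i^{b_{\ell j}}$ on block $(\ell,j)$ and $X_i^\circ$ elsewhere. Adding the densities gives

$$
X(b)\sim P_{\theta(b)},\qquad \theta(b)_\ell=\eta\sum_jb_{\ell j}.
$$

The values $\theta(b)$ form a grid $\mathcal G\subset[-\sqrt R,\sqrt R]^r$ with spacing $2\eta$, and $(2\eta)^r|\mathcal G|\le CR^{r/2}$. The *layer* of $\theta$ is $\{b:\theta(b)=\theta\}$.

Define $p(b)=s(V,X(b))$. Each term of $s$ depends on at most $k$ bits, so $p$ is a multilinear polynomial of degree at most $k$.

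Let $Z^\circ$ be the sum of $t_i(X_i^\circ)$ over unassigned features. It has mean zero and $\mathbb E|Z^\circ|^2\le r$. The remainder $Z(X(b))-Z^\circ$ is a sum of independent terms, with mean $\theta(b)$ and total variance at most $2\kappa r$. Hence

$$
\mathbb E\,|Z(X(b))-Z^\circ-\theta(b)|\le C\sqrt{R\omega}. \tag{3}
$$

**Lemma 1.** *If $b,b'$ lie in the same layer, then for every $\tau$,*

$$
\Pr\big(\mathbf 1\{p(b)>\tau\}\ne\mathbf 1\{p(b')>\tau\}\big)\le CR\,\omega^{2^{-k}}.
$$

*Proof.* We can pass from $b$ to $b'$ by at most $rR$ swaps, each exchanging two opposite bits in one row. It suffices to bound one swap by $C\omega^{2^{-k}}$.

Call the union of the two swapped blocks bin 1. A feature lies in it with probability $2\omega$. Given this, its values before and after the swap form an exchangeable pair with marginal $\mu_i$, because the two blocks have opposite tilts.

Let $m=\lfloor1/(4\omega)\rfloor+1$. Form bins $2,\dots,m$ from unassigned features, each with unconditional probability $2\omega$. This is possible since $2\omega(m-1)\le1-\kappa$. Give each feature in these bins an alternative value, so that its pair has the same law as it would in bin 1.

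For $\xi\in\{-1,1\}^m$, let $X^\xi$ use the current or alternative values in each bin according to the corresponding bit. Given all random draws, $s(V,X^\xi)$ has degree at most $k$ in $\xi$. By exchangeability, the joint law of $X^\xi$ and the vector obtained by flipping one bit depends on neither $\xi$ nor the bit. It equals the law of $(X(b),X(b'))$. Averaging Theorem A over the draws bounds the disagreement probability by $2m^{-2^{-k}}$. ∎

**Lemma 2.** *There is a random polynomial $\bar p$ on $\mathbb R^r$, of degree at most $k$, whose degree-$k$ part depends only on $\mathcal B$. For every $\tau$, every $\theta\in\mathcal G$, and an independent uniform $b$ in the layer of $\theta$,*

$$
\Pr\big(\mathbf 1\{p(b)>\tau\}\ne\mathbf 1\{\bar p(\theta)>\tau\}\big)\le CR^{k+1}\omega^{2^{-k}}.
$$

*Proof.* The layer average of a monomial of degree $j$ in $b$ is a polynomial of degree at most $j$ in $\theta$, by Minsky–Papert symmetrization in each row. Replace each monomial of $p$ by this polynomial to obtain $\bar p$.

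A term of $s$ involving $V$ or an unassigned feature depends on at most $k-1$ bits. So the degree-$k$ coefficients of $p$, and hence those of $\bar p$, depend only on $\mathcal B$.

Now fix all the draws. On a layer, polynomials of degree at most $k$ form a space of dimension $D\le(rR+1)^k$. Permutations within rows preserve this space and act transitively on the layer. For an orthonormal basis $e_1,\dots,e_D$ under the uniform measure, $\sum_je_j^2$ is therefore constant and equal to $D$. Every $f$ in the space thus satisfies $\|f\|_\infty\le\sqrt D\|f\|_2$. Combining this with $\|f\|_2^2\le\|f\|_\infty\|f\|_1$ gives $\|f\|_\infty\le D\|f\|_1$.

Apply this to the mean-zero function $f=p-\bar p(\theta)$. Its positive and negative parts each have mean $\|f\|_1/2$. So each of $\{f\ge0\}$ and $\{f\le0\}$ has measure at least $1/(2D)$.

Let $\alpha$ be the fraction of the layer on which the two indicators in the lemma differ. We have just shown that $1-\alpha\ge1/(2D)$. Two independent points of the layer then receive different decisions with probability $2\alpha(1-\alpha)\ge\alpha/D$. Take expectations and apply Lemma 1. ∎

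**Lemma 3.** *For fixed $b$ and $|F|\le1$, $\ \operatorname{Var}\big(\mathbb E[F(V,X(b))\mid\mathcal B]\big)\le8\kappa$.*

*Proof.* First let $f=f(X_i(b))$ have mean zero, and let $E$ be the event that $i$ is assigned. The conditional expectation of $f$ equals $f$ on $E$ and is constant off $E$. By Cauchy–Schwarz, its second moment is

$$
\mathbb E[f^2\mathbf 1_E]+\frac{(\mathbb E[f\mathbf 1_E])^2}{1-\kappa}\le\frac{\mathbb E[f^2\mathbf 1_E]}{1-\kappa}\le\frac{2\kappa}{(1-\kappa)^2}\,\mathbb Ef^2\le8\kappa\,\mathbb Ef^2.
$$

The middle inequality uses $\mathbb E[f^2\mathbf 1_E]\le2\kappa\int f^2d\mu_i$ and $\mathbb Ef^2\ge(1-\kappa)\int f^2d\mu_i$.

We may assume $8\kappa\le1$. Expand $F$ in its orthogonal Hoeffding decomposition. Conditioning on $\mathcal B$ acts separately on each coordinate, so the components stay orthogonal. It annihilates those involving $V$ and multiplies the squared norm of every other nonconstant component by at most $8\kappa$. ∎

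**Lemma 4.** *If $(1+|\theta|)^3\omega$ is sufficiently small, then*

$$
\int\Big|\frac{dP_\theta}{dP_0}-e^{\theta\cdot Z-|\theta|^2/2}\Big|\,dP_0\le C(1+|\theta|)^3\omega.
$$

*Proof.* Work under $P_0$. Put $y_i=\theta\cdot t_i$ and $n_i=\mathbb Ee^{y_i}$. Then $|y_i|\le|\theta|\omega$ and $\sum_i\mathbb Ey_i^2=|\theta|^2$. Taylor expansion gives

$$
\sum_i\log n_i=|\theta|^2/2+O(|\theta|^3\omega).
$$

The densities $1+y_i$ and $e^{y_i}/n_i$ are bounded below and differ by $O(y_i^2+\mathbb Ey_i^2)$. Their squared Hellinger distances therefore sum to $O(|\theta|^4\omega^2)$, and the product laws are within total variation $O(|\theta|^2\omega)$. The two estimates give the claim. ∎

**Lemma 5.** *For every polynomial $q$ of degree at most $k$ and every $x\in\mathbb R^r$,*

$$
\Big|(2\eta)^r\sum_{\theta\in\mathcal G}\mathbf 1\{q(\theta)>0\}\varphi(\theta-x)-\int\mathbf 1\{q(\theta)>0\}\varphi(\theta-x)\,d\theta\Big|\le C\eta(1+|x|).
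$$

*Proof.* Extend $\mathcal G$ to an infinite lattice. The added points have $\eta|\theta|\ge1$, so they contribute at most $C\eta(1+|x|)$.

Then replace sums by integrals one coordinate at a time. On any axis-parallel line, $\{q>0\}$ consists of at most $k+1$ intervals. Its indicator times a univariate normal density has total variation at most $C$. The normal factors in the other coordinates have bounded sums and integrals, so each replacement costs at most $C\eta$. ∎

**Completing the proof.** Define $Q(z)=\bar p(z-Z^\circ)$. Its degree-$k$ part depends only on $\mathcal B$. Fix a cell $c$ and a cutoff $\tau$, draw $b_\theta$ uniformly from each layer, and put

$$
F=\rho_c(V)\,\mathbf 1\{s>\tau\}\,\varphi(Z-\theta_c),\qquad S=(2\eta)^r\sum_{\theta\in\mathcal G}F(V,X(b_\theta)).
$$

Our choice of $R$ gives $\eta+R^{r/2+k+1}\omega^{2^{-k}}\le C\omega^{2a}$. This quantity bounds the error in each of the next three steps.

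*Step 1: the mean of $S$.* We have the identity

$$
\varphi(z-\theta_c)\,e^{\theta\cdot z-|\theta|^2/2}=\varphi(z-\theta)\,e^{\theta_c\cdot z-|\theta_c|^2/2}.
$$

Applying Lemma 4 at both $\theta$ and $\theta_c$ gives

$$
\mathbb EF(V,X(b_\theta))=\mathbb E_c[\mathbf 1\{s>\tau\}\varphi(Z-\theta)]+O(R^{3/2}\omega).
$$

Sum over $\theta$, and use Lemma 5 with $q=1$ and $\mathbb E_c|Z|\le C$. This yields $|\mathbb ES-\Pr_c(s>\tau)|\le C\omega^{2a}$.

*Step 2: conditioning on the blocks.* Lemma 3 gives

$$
\mathbb E\,\big|\mathbb E[S\mid\mathcal B]-\mathbb ES\big|\le CR^{r/2}\sqrt{R\omega}\le C\omega^{2a}.
$$

*Step 3: comparison with $Q$.* By Lemma 2, (3) and the Lipschitz continuity of $\varphi$, each summand of $S$ is within $CR^{k+1}\omega^{2^{-k}}$ in $L^1$ of

$$
\rho_c(V)\,\mathbf 1\{\bar p(\theta)>\tau\}\,\varphi(Z^\circ+\theta-\theta_c).
$$

Lemma 5 with $x=\theta_c-Z^\circ$ then gives

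$$
\mathbb E\,\Big|S-\rho_c(V)\int\mathbf 1\{Q(z)>\tau\}\varphi(z-\theta_c)\,dz\Big|\le C\omega^{2a}.
$$

Given $\mathcal B$, the unassigned values are independent of $V$ and can be generated from $U$. The weight $\rho_c$ changes the law of $V$ to $\nu_c$. The three steps therefore imply

$$
\mathbb E\,\Big|\Pr\nolimits_c(s>\tau)-\Pr\big(Q(\zeta_c;V_c,U)>\tau\mid\mathcal B\big)\Big|\le C\omega^{2a}. \tag{4}
$$

The construction applied to $-s$ produces $-Q$. Hence (4) also holds with both inequalities $>\tau$ replaced by $<\tau$.

Let $n=\lceil\omega^{-a}\rceil$. In each cell take the $j/n$ quantiles of $s$, for $0<j<n$. The open intervals they leave each have probability at most $1/n$. Sum both versions of (4) over these cutoffs and all cells. For some value of $\mathcal B$, all the errors are at most $Cn\omega^{2a}\le C\omega^a$. Fix that value. Monotonicity in $\tau$ extends the bound to all cutoffs at an additional cost of $1/n$.

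**The converse.** Expand $Q(Z;V,U)$. Terms of degree $k$ in $Z$ involve at most $k$ weak features and have constant coefficients. The other terms involve $(V,U)$ and at most $k-1$ weak features. So the score has order $k$.

By the Lindeberg central limit theorem, $Z$ converges in law to $\zeta_c$. For each $(v,u)$, the polynomial $Q(\cdot;v,u)$ is constant or has null level sets. Its denial rates therefore converge, and dominated convergence completes the proof. ∎

### A.2 Gaussian markets

Let $w=\max_i|w_i|$ be small. Let $\bar x$ be $x\mathbf 1\{|x|\le w^{-1/2}\}$, rescaled to unit variance under $\mu_i=N(0,1)$. Then $t_i(x)=w_i\bar x$ satisfies (1) with $\omega=2\sqrt w$, and $\|x-\bar x\|_2\le C\sqrt w$.

Put $u_i=w_i\cdot\theta_c$. In $L^2(\mu_i)$, the square roots of the two density ratios are

$$
e^{u_ix/2-u_i^2/4}=1+\tfrac12u_ix+O(u_i^2),\qquad \sqrt{1+u_i\bar x}=1+\tfrac12u_i\bar x+O(u_i^2).
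$$

Their squared distances sum to at most $Cw\sum_iu_i^2\le Cw$. The product laws are thus within total variation $C\sqrt w$. ∎

### A.3 Proof of Proposition 2

Normalizing the nonrandom slope shows that $\mathcal R_1$ consists of the vectors

$$
\big(\mathbb E\,\Phi(w\cdot\theta_c+\xi)\big)_c,\qquad |w|=1,\quad \xi\text{ random in }[-\infty,\infty]. \tag{5}
$$

This set is compact, and infinite values of $\xi$ cover the zero slope.

The function $t\mapsto\mathbb E\Phi(t+\xi)$ is constant or strictly increasing. If it is constant, $J=0$. Otherwise EO forces $w\cdot\theta_{g,y}$ to equal some $t_y$ for all $g$. Then $w$ is orthogonal to the directions of both hulls, so $|t_1-t_0|\le d$ and

$$
J\le\sup_\xi\,[\Phi(t_1+\xi)-\Phi(t_0+\xi)]\le2\Phi(d/2)-1.
$$

If $d>0$, the hyperplane bisecting a shortest segment between the hulls attains this value. If $r\le2G-2$, the directions of two generic hulls span $\mathbb R^r$, so $d=0$.

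Finally, normal densities with distinct means are linearly independent. The map $h\mapsto(\mathbb Eh(\zeta_c))_c$ from bounded functions to $\mathbb R^{2G}$ is therefore onto. So $(\frac12,\dots,\frac12)$ is an interior point of $\mathcal R_\infty$, and $J_\infty>0$. ∎

### A.4 Proof of Proposition 3

The four means are $-a_+<-a_-<a_-<a_+$. Define

$$
A(t)=\int_{|v|<a_-}\varphi(v-t)\,dv,\qquad B(t)=\int_{a_-<|v|<a_+}\varphi(v-t)\,dv.
$$

The rule $\mathbf 1\{z>t\}$ has $J=A(t)+B(t)/2$ and $\Delta_0+\Delta_1=B(t)$. Since $\varphi(v-t)+\varphi(v+t)=2\varphi(v)e^{-t^2/2}\cosh(tv)$,

$$
\frac{A(t)}{A(0)}\le e^{-t^2/2}\cosh(a_-t)\le\frac{B(t)}{B(0)}. \tag{6}
$$

Hence $J\le(J^*/\Delta^*)(\Delta_0+\Delta_1)/2$ for every such rule and every mixture of them. Decreasing rules have $J\le0$. By (5), $J\le(J^*/\Delta^*)\Delta$ throughout $\mathcal R_1$.

*Part 1.* Let $I$ be the set of features in the interactions of $s$. We may assume $|I|\le2M\le N/2$, since otherwise the bound is trivial for large $C$.

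Change the feature means to $0$ on $I$ and to $\theta_c/\sqrt{N-|I|}$ elsewhere. The mean vector moves by at most $|\theta_c|\sqrt{2|I|/N}$, so each cell law moves by $O(\sqrt{M/N})$ in total variation. After placing $X_I$ in $V$, the score has order one and $V$ is uninformative. Proposition 1, with $a=1/24$ and $\omega=O(N^{-1/4})$, puts its rates within $O(N^{-1/96})$ of $\mathcal R_1$.

*Part 2.* Soft rates of $s$ are denial rates of $s$ plus independent logistic noise, so part 1 applies to them. For the soft rates, Jensen's inequality gives

$$
\mathrm{BCE}\ge-\log\frac{1+J}2\ge\log2-J.
$$

Also $\mathcal P\ge\Delta^2/2$. Substitute part 1 and minimize over $\Delta$.

*Part 3.* The function $\sin(\pi z/\beta)$ is invariant under $z\mapsto\beta-z$ and under $z\mapsto-\beta-z$. The first reflection exchanges the laws of $Z$ in the two label-one cells. The second does so for label zero. This proves EO at every cutoff.

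The function is positive on $(0,\beta)$ and negative on $(-\beta,0)$. Each cell's error rate is therefore at most $\Phi(-a_-)+\Phi(-a_+)=1-J^*$. ∎

### A.5 Proof of Proposition 4

The set $\mathcal R_\infty$ is compact and convex, and it has an interior point satisfying EO. There are therefore Lagrange multipliers such that $\Lambda$, defined as $J$ plus a linear combination of the gaps, has maximum $J_\infty$ on $\mathcal R_\infty$.

Write $\Lambda(h)=\int h\Psi$, where $\Psi=\sum_c\gamma_c\varphi(\cdot-\theta_c)$. The label-one coefficients sum to one, so $\Psi$ is a nonzero analytic function. The unique maximizer of $\Lambda$ is $h^*=\mathbf 1\{\Psi>0\}$. Every EO-optimal rule maximizes $\Lambda$ and hence equals $h^*$ almost everywhere.

The rates of $\mathbf 1\{Q>0\}$ are continuous on the unit sphere of coefficient vectors of polynomials of degree at most $k$. Their convex hull is compact and contains $\mathcal R_k$. If none of these rules equals $h^*$, then $J_k\le\max_{\mathcal R_k}\Lambda<J_\infty$. If one does, then $J_k=J_\infty$.

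*Part 1.* A nontrivial combination of $n$ distinct translates of $\varphi$ has at most $n-1$ real zeros, by Descartes' rule for exponential sums. So $h^*$ has $n\le2G-1$ jumps, and $n\ge1$ because $J_\infty>0$.

Let $H(\theta)=\int h^*(z)\varphi(z-\theta)\,dz$. Its derivative is a signed sum of $n$ translates of $\varphi$. EO and Rolle's theorem give $G-1$ zeros of $H'$ between the label-zero means and another $G-1$ between the label-one means. Thus $n=2G-1$. A rule with $n$ jumps is a polynomial threshold of degree $n$ and of no lower degree.

*Part 2.* The map $h(z)\mapsto1-h(-z)$ preserves $J$ and exchanges $\Delta_0$ with $\Delta_1$. Averaging the multipliers, we may take $\Lambda=J+u(\Delta_0+\Delta_1)$.

Use coordinates $x_1=\beta\cdot z/2$ and $x_2=\delta\cdot z/2$. Then $\Psi/\varphi$ is a nonzero combination of $\sinh(x_1+x_2)$ and $\sinh(x_1-x_2)$. Dividing by $\cosh x_1\cosh x_2$ gives

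$$
h^*=\mathbf 1\{\alpha_1\tanh x_1+\alpha_2\tanh x_2>0\},\qquad(\alpha_1,\alpha_2)\ne0.
$$

This is the stated form, since $\tanh x=2\sigma(2x)-1$.

If $\alpha_1\alpha_2=0$ or $|\alpha_1|=|\alpha_2|$, the rule is a half-plane with normal $\beta$, $\delta$ or $\beta\pm\delta$. EO would require that normal to be orthogonal to $\delta$, which the assumptions exclude.

Otherwise, after possibly exchanging coordinates, the boundary is the curve $x_1=\operatorname{artanh}(\alpha\tanh x_2)$ with $0<|\alpha|<1$. As $x_2\to\infty$, $x_1$ approaches $x_\infty=\operatorname{artanh}\alpha$ exponentially fast and never equals it.

A polynomial $Q$ representing $h^*$ must be nonzero and vanish on this curve. Write $Q=(x_1-x_\infty)^j\tilde Q$ with $\tilde Q(x_\infty,\cdot)\not\equiv0$. Then $\tilde Q$ also vanishes on the curve, so $\tilde Q(x_\infty,x_2)\to0$ as $x_2\to\infty$. This is impossible for a nonzero polynomial in $x_2$. ∎

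### A.6 Proof of Proposition 5

Propositions 2 and 4 give $J_1=0$ and $J_3=J_\infty>0$. Put $L(t)=A(0)B(t)/B(0)-A(t)$. By (6), whose inequalities are strict for $t\ne0$, $L$ is positive away from zero. For a rule with finitely many jumps,

$$
H_{0,1}-H_{1,0}-\frac{A(0)}{B(0)}(\Delta_0+\Delta_1)=\sum_{\text{downward jumps }t}L(t)-\sum_{\text{upward jumps }t}L(t). \tag{7}
$$

The left side is linear in the rates and equals $J$ under EO. A quadratic rule has at most one downward jump. Hence $J_2\le\max L$.

The function $L$ is even and vanishes at zero and at infinity. Its derivative combines four translates of $\varphi$, so it has at most three zeros. Thus $L$ is unimodal on $(0,\infty)$, and its maximizer $t^*$ depends continuously on $\beta$. We show that $u=B(t^*)/B(0)$ equals $1/2$ for some $\beta$.

As $\beta\to0$, expanding $\cosh(tv)$ shows that a positive multiple of $L(t)$ converges to $t^2e^{-t^2/2}$. By unimodality, $t^*\to\sqrt2$, and so $u\to1/e<1/2$.

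As $\beta\to\infty$, we have $B(0)\to0$, $B(\beta/2)\to1$ and $A(0)\to1$. Therefore $u\ge L(t^*)\ge L(\beta/2)\to\infty$.

Choose $\beta$ with $u=1/2$. Consider the rule with downward jumps at $\pm t^*$ and an upward jump at zero. By symmetry $\Delta_0=\Delta_1$, and their sum is $B(0)-2B(t^*)=0$. So the rule satisfies EO, and (7) gives $J_\infty\ge2L(t^*)\ge2J_2$. ∎
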